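# Modularity-Trained Graph Neural Networks Stop at the Detectability Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Modularity Networks (DMoN) cluster an attributed graph by training a graph neural network to maximize modularity. On block-model benchmarks they find communities that cannot be detected from the graph alone. Does the objective itself combine the graph with the features?

We prove that it does not. In the sparse two-community block model of mean degree $d$, everywhere below the Kesten–Stigum threshold, the optimal loss is independent of the features. A sufficiently large trained network has overlap $O(d^{-1/2})$ with the communities, *even when the true labels are among its inputs*. The same holds for any number of communities below an explicit threshold. For two clusters and large $d$ we determine the trained loss and overlap on both sides of the threshold. They are the same for all informative features, and they equal those of exact modularity maximization without features. Finally, scoring modularity on held-out edges removes the threshold and makes unsupervised training asymptotically as good as supervised training.

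## 1 Introduction

Tsitsulin et al. (2023) introduced DMoN, in which a graph convolutional network outputs soft cluster assignments and is trained on modularity plus a collapse penalty. In their simulations a one-layer network stays accurate well past the detectability limit of the graph. Their consistency theorem does not explain this, because it assumes diverging degrees and involves neither the features nor the network.

The loss never looks at the features, so any benefit must come through the architecture. There is a natural argument that it does. Modularity overfits sparse graphs, but a network of bounded size cannot memorize a large graph, and its generalization gap tends to zero. One might expect such a network to be forced onto the real communities.

We show that this argument fails. A network of bounded size can build counterfeit communities out of noise, and below the detectability limit it can make them more modular than the real ones. Our contributions are:

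- **A barrier at fixed degree** (Theorem 4). Below the limit, the features do not change the optimal loss, and every network pays a loss penalty linear in its overlap above $O(d^{-1/2})$. The proof is a rewiring inequality. It uses a local sampler for Ising and Potts models on Poisson trees (Theorem 2).
- **An exact solution at large degree** (Theorem 5). For two communities and two clusters, the trained overlap is a function of the graph's signal-to-noise ratio alone. Perfect features and barely informative features give the same answer, and the barrier is sharp.
- **A repair** (Proposition 9). When the scored edges are hidden from message passing, the loss becomes a multiple of the overlap.

These results concern global minimizers over large networks. They do not contradict the one-layer experiments. They indicate that success past the limit comes from limited capacity or from the optimizer.

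## 2 Related Work

**Clustering with graph neural networks.** DMoN and MinCutPool (Bianchi et al., 2020) both optimize a graph-only score over the outputs of a network. Von Pichowski et al. (2026) study when the features allow a network to express the topologically optimal partition. We ask what that optimization learns about the labels. To our knowledge, no threshold for the trained network was known.

**Detectability.** Without features, two communities are detectable exactly above the Kesten–Stigum threshold (Mossel et al., 2015, 2018; Massoulié, 2014). With informative features there is no threshold, and suitable message passing is optimal (Mossel and Xu, 2016; Baranwal et al., 2023; Yu and Polyanskiy, 2022). So our barrier is neither statistical nor computational. It belongs to the objective.

**Factors of IID.** Nam et al. (2022) used Brownian innovations to sample the free Ising model on regular trees locally, up to a constant fraction of the threshold. OpenAI (2026) reached the exact threshold on regular trees, including equality. We use the same observation process but need unbounded degrees and $q$ states. Our proof that the innovations determine the labels is different and rests on the Efron–Stein inequality.

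**Spin glasses.** Section 5 uses incremental message passing (Montanari, 2019; El Alaoui et al., 2021), its extension to external fields (Sellke, 2024), and the iteration of Bolthausen (2014). It also uses the sparse-to-Gaussian comparison of Dembo et al. (2017) and the support theorems of Lopatto (2026a,b). The variational formula is the zero-temperature form of that of Chen (2014). Its threshold was predicted by Javanmard et al. (2016). What is new in that section is that networks attain this value from any informative features and can do no better with perfect ones.

## 3 Preliminaries

### 3.1 The attributed block model

Fix $d>1$, $q\ge2$ and $0\le\theta<1$. The labels $y_1,\dots,y_n$ are independent and uniform in $[q]$. Given the labels, each pair is joined independently with probability
$$\frac dn\big(1-\theta+q\theta\,\mathbf 1\{y_i=y_j\}\big).$$
The Kesten–Stigum threshold is $\lambda:=\theta\sqrt d=1$.

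Node $i$ has features $X_i=(X_i',U_i)$, drawn independently given the labels. Here $X_i'\sim\nu_{y_i}$ for arbitrary laws $\nu_1,\dots,\nu_q$ on a Euclidean space. The *seed* $U_i$ is one independent Gaussian coordinate. Isotropic Gaussian mixtures of dimension at least $q$, as in the DMoN benchmark, already contain a seed: project orthogonally to the differences of the centers.

### 3.2 Networks and the objective

A *network* is the DMoN architecture with biases and an affine readout:
$$X^{t+1}=\mathrm{SeLU}(\tilde AX^tW_t+XW_t^{\rm skip}+b_t),\qquad C=\mathrm{softmax}(X^LW+b),$$
where $X^0=X$ and $\tilde A=D^{-1/2}AD^{-1/2}$. The output has $k\ge2$ columns. With $B$ the modularity matrix, the loss is
$$\mathcal L_n(C)=-\frac{\operatorname{Tr}(C^\top BC)}{2|E|}+\frac{\sqrt k}{n}\Big\|\sum_iC_i\Big\|-1 .$$

Let $\bar C_a$ be the mean row over community $a$, and $\bar C$ the overall mean row. The *overlap* is
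$$\mathrm{ov}_n(C)=\frac1q\sum_a\|\bar C_a-\bar C\|^2 .$$
It tends to $0$ for assignments independent of the labels and to $1-1/q$ for the true partition.

Let $\mathcal N_R$ be the compact family of networks with depth, width and weights bounded by $R$. A *trained network* is any minimizer of $\mathcal L_n$ over $\mathcal N_R$. We write $Z\lesssim z$ if, for every $\delta>0$, the probability that $Z>z+\delta$ vanishes as $n\to\infty$ and then $R\to\infty$. We write $Z\approx z$ if the bound holds in both directions.

### 3.3 From networks to rules on trees

The local limit of the graph is a Poisson($d$) Galton–Watson tree $(T,o)$. Its labels are broadcast from a uniform root label through the channel
$$P_\theta(a,b)=\theta\mathbf 1\{a=b\}+(1-\theta)/q .$$
The root label is independent of the unlabelled tree. The marked tree is unimodular, so a property that holds almost surely at the root holds at every vertex.

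A *rule* $f$ is a measurable map from rooted trees with features to the probability simplex in $\mathbb R^k$. Let $f_v$ be its value when the root is $v$. Put $\mathbb E_e\phi(i,j)=d^{-1}\mathbb E\sum_{j\sim o}\phi(o,j)$, and define
$$Q(f)=\mathbb E_e\langle f_i,f_j\rangle-\|\mathbb E_ef_i\|^2,\qquad \mathcal L(f)=-Q(f)+\sqrt k\,\|\mathbb Ef_o\|-1,$$
$$\mathrm{ov}(f)=\mathbb E\big\|\mathbb E[f_o\mid y_o]-\mathbb Ef_o\big\|^2,\qquad \mathcal L^*=\inf_f\mathcal L(f).$$
These functionals of $f$ are continuous under convergence in probability.

**Lemma 1.** *Every rule is a limit in probability of networks. For fixed $R$, the quantities $\mathcal L_n$ and $\mathrm{ov}_n$ converge in probability to $\mathcal L$ and $\mathrm{ov}$, uniformly over $\mathcal N_R$. Hence a trained network $\hat f$ satisfies $\mathcal L_n\approx\mathcal L^*$ and $\mathcal L(\hat f)\approx\mathcal L^*$.*

*Proof.* The first claim follows the usual Weisfeiler–Leman argument. Set $\tau_0(v)=X_v$ and $\tau_{t+1}(v)=(X_v,\{\tau_t(u):u\sim v\})$. The seeds are distinct, so $\tau_t(o)$ determines the ball of radius $t$. We show that every measurable function of $\tau_t(o)$ is a limit in probability of linear combinations of the units in layer $t+1$.

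For $t=0$, take $W_0=0$ and use universal approximation (Leshno et al., 1993). For the induction step, let $I$ range over a countable generating algebra of sets. By the induction hypothesis, the sums
$$\sum_{u\sim o}\tilde A_{ou}\mathbf 1\{\tau_t(u)\in I\}$$
are limits of pre-activations of layer $t+2$. They determine the atomic measure $\sum_u\tilde A_{ou}\delta_{\tau_t(u)}$, so together with $X_o$ they determine $\tau_{t+1}(o)$. Any function of $\tau_{t+1}(o)$ is therefore approximated by a continuous function of finitely many of these variables, and then by one SeLU layer. To finish, approximate $f$ by a positive rule of finite radius and apply this to $\log f$.

For the second claim, node and edge averages of a bounded function of finite radius converge in probability, by the standard coupling of neighborhoods to the tree. The oscillation of a network over a small ball of weights is such a function, and its mean vanishes as the ball shrinks. A finite cover of $\mathcal N_R$ gives uniformity. ∎

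## 4 Method: Counterfeiting the Communities

We establish two facts and then combine them.

1. From the seeds alone, a rule can generate labels that fit the tree exactly as true labels would.
2. Any rule that tracks the true labels well is improved by running it on counterfeit labels that fit slightly better.

Throughout, set
$$\theta_*=\frac{2}{q\sqrt d-q+2}.$$
For $q=2$ this is the Kesten–Stigum threshold $d^{-1/2}$.

### 4.1 A local sampler

**Theorem 2.** *If $\theta<\theta_*$, there is a measurable function $\hat y$ of the rooted tree and the seeds such that, given $T$, the labelling $(\hat y(T,v))_{v\in T}$ has the broadcast law with parameter $\theta$.*

*Proof.* Condition on $T$. Sample broadcast labels $y$ and independent Brownian motions $B_v$ in $\mathbb R^q$, and observe $Y_v(t)=te_{y_v}+B_v(t)$. Let $\pi_v(t)$ be the posterior law of $y_v$ given all observations up to time $t$. By Lévy's characterization, the innovations
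$$W_v(t)=Y_v(t)-\int_0^t\pi_v(s)\,ds$$
are independent Brownian motions. They do not depend on the choice of root. It suffices to show that $y_o$ is a function of $(T,o,W)$, since we can then apply that function to Brownian motions generated from the seeds.

*Response bound.* Let $T_\ell$ be the ball of radius $\ell$. The posterior at $v$ given only the observations in $T_\ell$ is $\pi^\ell_v(Y(t))$. Here $\pi_v^\ell(x)$ is the marginal at $v$ of the measure proportional to
$$\prod_{uu'\in T_\ell}P_\theta(y_u,y_{u'})\prod_{u\in T_\ell}e^{x_u(y_u)}.$$
By Birkhoff's contraction theorem, passing a message through $P_\theta$ multiplies the oscillation of a change in its logarithm by at most
$$\kappa=\frac{q\theta}{2+(q-2)\theta}.$$
The hypothesis $\theta<\theta_*$ says exactly that $d\kappa^2<1$. A change of oscillation $\eta$ in the log-weights moves each probability by at most $\eta/4$. Hence, with $K_{uv}=\kappa^{\operatorname{dist}(u,v)}$,
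$$\|\pi^\ell_v(x)-\pi^\ell_v(x')\|_\infty\le\sum_uK_{vu}\|x_u-x_u'\|_\infty .$$

Fix $\tau>0$. Let $G_\ell(x,w)$ be the value $z_o(\tau)$ for the solution of $z(t)=x+\int_0^t\pi^\ell(z)+w(t)$. Gronwall's inequality, applied entrywise, gives
$$\|G_\ell(x,w)-G_\ell(x,w')\|_\infty\le\sum_u\Gamma_{ou}\sup_{t\le\tau}\|w_u(t)-w'_u(t)\|_\infty,\qquad\Gamma=e^{\tau K}.\tag{1}$$
This bound is uniform in $\ell$ and $x$.

*Square summability.* Let $\mathcal C$ be the cluster of $o$ in bond percolation on $T$ with parameter $\kappa^2$. A closed tour $o,v_1,\dots,v_{j-1},o$ crosses every edge of the subtree it spans at least twice. Therefore
$$(K^j)_{oo}\le\sum_{v_1,\dots,v_{j-1}}\mathbb P(v_1,\dots,v_{j-1}\in\mathcal C\mid T)=\mathbb E\big[|\mathcal C|^{j-1}\mid T\big].$$
It follows that
$$\sum_u\Gamma_{ou}^2=(e^{2\tau K})_{oo}\le\mathbb E\big[e^{2\tau|\mathcal C|}\mid T\big].$$
After averaging over $T$, the cluster is a subcritical Poisson($d\kappa^2$) tree, whose size has an exponential moment. So we can fix a deterministic $\tau>0$ for which $\sum_u\Gamma_{ou}^2<\infty$ almost surely.

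*Measurability.* Fix $s\ge0$. Let $W^\ell$ be the innovations of the observations in $T_\ell$, and let $\Delta W^\ell$ and $\Delta W$ denote increments on $[s,s+\tau]$. Then
$$Y_o(s+\tau)=G_\ell(Y(s),\Delta W^\ell).$$
The paths $\Delta W^\ell_u$, for $u\in T_\ell$, are independent Brownian motions and are independent of $Y(s)|_{T_\ell}$.

Let $G_{\ell,r}$ be $G_\ell$ averaged over the paths outside $T_r$. It still satisfies (1). The Efron–Stein inequality and (1) give
$$\mathbb E\big\|Y_o(s+\tau)-G_{\ell,r}(Y(s),\Delta W^\ell|_{T_r})\big\|^2\le c_{q,\tau}\sum_{u\notin T_r}\Gamma_{ou}^2 .$$
By martingale convergence, $W_u^\ell\to W_u$ in $L^2$, uniformly on bounded time intervals. Since $T_r$ is finite, (1) lets us replace $\Delta W^\ell$ by $\Delta W$ with an error that vanishes as $\ell\to\infty$.

Now let $r\to\infty$. We find that $Y_o(s+\tau)$ is a function of the rooted tree marked by $Y(s)$ and $\Delta W$. By unimodularity this holds at every vertex. Induction from $Y(0)=0$ shows that each $Y(j\tau)$ is a function of $W$. Finally, $Y_o(j\tau)/(j\tau)\to e_{y_o}$. ∎

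### 4.2 Rewiring

Call a rule *blind* if it reads only the tree and the seeds. A blind rule has zero overlap.

**Lemma 3.** *Let $\theta\le\theta'<\theta_*$ and $\varepsilon=(\theta'-\theta)/(1-\theta)$. For every rule $f$ there is a blind rule $f'$ such that $f'_o$ has the same law as $f_o$ and*
$$Q(f')\ge(1-\varepsilon)\,Q(f)+\varepsilon\,\mathrm{ov}(f).\tag{2}$$
*If $\varepsilon=0$, then $(T,(f'_v)_v)$ has the same law as $(T,(f_v)_v)$.*

*Proof.* Split each seed into countably many independent ones. These also provide independent randomness for the edges, because neighbors can be ordered by their seeds. The construction rests on the identity
$$P_{\theta'}=(1-\varepsilon)P_\theta+\varepsilon I .$$
The rule $f'$ proceeds as follows.

1. Generate counterfeit labels $y'$ with parameter $\theta'$, using Theorem 2.
2. Color each edge with equal counterfeit labels red, independently with probability $\varepsilon/P_{\theta'}(1,1)$. Color all other edges blue.
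3. Delete the red edges. Attach to each vertex Poisson($\varepsilon d$) imaginary children, labelled through $P_\theta$. Each one is the root of an independent labelled tree with parameters $(d,\theta)$.
4. Give every real or imaginary vertex new features, drawn according to its counterfeit label.
5. Output $f'_v=f(T^v,v)$, where $T^v$ is the resulting component of $v$.

Consider a vertex with counterfeit label $a$. Its blue children form a Poisson process of intensity $(1-\varepsilon)dP_\theta(a,\cdot)$. Its red children are an independent Poisson($\varepsilon d$) family, all with label $a$. Its imaginary children have intensity $\varepsilon dP_\theta(a,\cdot)$.

Thus $(T^o,o)$ has exactly the law of the original attributed tree, and $f'_o$ has the law of $f_o$. This also proves the claim for $\varepsilon=0$.

Now split the law of $(f'_i,f'_j)$ under $\mathbb E_e$ by the color of the edge.

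- Given $T^o$, each child of $o$ is real with probability $1-\varepsilon$. So blue edges contribute weight $1-\varepsilon$ times the law of $(f_i,f_j)$.
- Red edges contribute weight $\varepsilon$. The two components at a red edge are independent copies of the attributed tree, conditionally on a common uniform root label. The trace of the covariance of their outputs is $\mathrm{ov}(f)$.

In each case the two endpoints have the same mean. By convexity of $\|\cdot\|^2$, the trace of the covariance of the mixture is at least the mixture of the two traces. This is (2). ∎

### 4.3 Theoretical insights below the limit

**Theorem 4.** *There is a universal constant $c_0$ with the following property. Let $q,k\ge2$, $d>1$ and $\theta<\theta_*$, and let the feature laws be arbitrary.*

1. *The optimal loss $\mathcal L^*$ depends only on $d$ and $k$. It is approached by networks whose overlap tends to zero.*
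2. *Every rule, and in particular every network, satisfies*
$$\mathcal L(f)-\mathcal L^*\ \ge\ \frac{\theta_*-\theta}{1-\theta}\Big(\mathrm{ov}(f)-\frac{c_0}{\sqrt d}\Big).$$
3. *Trained networks satisfy $\mathrm{ov}_n\lesssim c_0/\sqrt d$.*

*Proof.* By Lemma 3 with $\varepsilon=0$, every rule has a blind twin with the same modularity and the same loss. The law of the tree and seeds depends only on $d$. Together with Lemma 1, this proves part 1.

Approximate the twin by a blind rule of finite radius, and run it on the Erdős–Rényi graph $G(n,d/n)$. Draw each node's cluster independently from its output. The modularity of this partition converges to the value of $Q$ for that rule. McDiarmid and Skerman (2020) show that, for a universal $c_0$, every partition of $G(n,d/n)$ has modularity at most $c_0/\sqrt d$ with high probability. Hence $Q(f)\le c_0/\sqrt d$ for every rule $f$.

The rules $f$ and $f'$ of Lemma 3 pay the same collapse penalty. So (2) gives
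$$\mathcal L^*\le\mathcal L(f')\le\mathcal L(f)-\varepsilon\big(\mathrm{ov}(f)-c_0/\sqrt d\big).$$
Letting $\theta'\uparrow\theta_*$ proves part 2. Part 3 follows from part 2 and Lemma 1. ∎

The theorem allows $X'_i=y_i$. In that case a one-layer network can reach overlap arbitrarily close to $1-1/q$, and training rejects it once $d$ is large.

A different regularizer cannot help. The proof works for any continuous functional of the empirical law of the rows of $C$, including entropy and orthogonality penalties. The blind twin has the same joint law with the tree as $f$, so it also ties with $f$ under the MinCutPool loss.

## 5 The Exact Solution at Large Degree

Let $q=k=2$, and write the labels as $\sigma_i=\pm1$. Put $x_i=C_{i1}-C_{i2}$ and $m=\langle x,\sigma\rangle/n$. Then $2\,\mathrm{ov}_n=m^2+o(1)$. Drawing clusters from $C$ gives accuracy $(1+|m|)/2$, up to exchanging the two clusters.

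With independent standard Gaussians $g_{ij}$, define
$$e(h)=\lim_n\frac1n\,\mathbb E\max_{x\in\{\pm1\}^n}\Big[\frac1{\sqrt n}\sum_{i<j}g_{ij}x_ix_j+h\sum_ix_i\Big],\qquad V(\lambda)=\max_{0\le\mu\le1}\big\{2e(\lambda\mu)-\lambda\mu^2\big\}.$$
The function $e$ is even, convex and 1-Lipschitz. Convex duality gives $V(\lambda)=\sup_{|m|\le1}\{\lambda m^2-2e^*(m)\}$, where $e^*$ is the convex conjugate. So $V$ is convex.

**Theorem 5.** *Fix $\lambda>0$ and any feature laws $\nu_+\ne\nu_-$, and let $\theta=\lambda/\sqrt d$. Up to errors that vanish as $d\to\infty$, trained networks satisfy*
$$-2\sqrt d\,\mathcal L_n\approx V(\lambda),\qquad V'(\lambda-)\lesssim m^2\lesssim V'(\lambda+).$$
*The same holds for any exact minimizer of $\mathcal L_n$ over all assignment matrices, an optimization that does not involve the features. Moreover, $V$ is constant on $[0,1]$, and $V'(\lambda-)>0$ for every $\lambda>1$.*

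Outside a countable set of $\lambda$, the limiting accuracy is therefore $\frac12(1+\sqrt{V'(\lambda)})$, whatever the features are.

### 5.1 No assignment exceeds $V$

**Lemma 6.** *Fix $\lambda'\ge0$. With probability tending to one as $n\to\infty$, every assignment matrix satisfies*
$$-2\sqrt d\,\mathcal L_n(C)\le V(\lambda')+(\lambda-\lambda')m^2+o_d(1).$$

*Proof.* Let $J=(A-\mathbb E[A\mid\sigma])/\sqrt d$. Let $\bar x$ and $\tilde x$ be the plain and degree-weighted means of $x$. Uniformly in $x$, twice the modularity equals
$$\frac{\langle x,Jx\rangle}{n\sqrt d}+\theta m^2+\bar x^2-\tilde x^2+o(1).$$
By Cauchy–Schwarz, $|\tilde x-\bar x|\le d^{-1/2}+o(1)$. The collapse penalty is $\sqrt{1+\bar x^2}-1\ge\bar x^2/3$. Since $2|\bar x|-\frac23\sqrt d\,\bar x^2\le\frac32d^{-1/2}$, we get
$$-2\sqrt d\,\mathcal L_n\le\langle x,Jx\rangle/n+\lambda m^2+O(d^{-1/2}).$$

Consider $n^{-1}\max_x\{\frac12\langle x,Jx\rangle+h\langle\sigma,x\rangle\}$ over $[-1,1]^n$. The maximum is attained at a vertex, because $J$ has zero diagonal. Given $\sigma$, the entries above the diagonal are independent and centered. Their variances are $(1+O(\theta))/n$ and their third absolute moments are $O(1/(n\sqrt d))$.

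Replace the maximum by a log-partition function at inverse temperature $\beta$, and replace the entries by Gaussians one at a time. This Lindeberg comparison shows that the expected maximum is
$$e(h)+O(\beta^{-1}+\beta\theta+\beta^2d^{-1/2})+o(1).$$
Taking $\beta=d^{1/6}$ makes the error $o_d(1)$.

The maximum has variance $O(1/n)$ by Efron–Stein, and it is 1-Lipschitz in $h$. So, simultaneously for all $x$ and all $h\in[0,\lambda']$,
$$\langle x,Jx\rangle/n\le2e(h)-2h|m|+o_d(1).$$
Take $h=\lambda'|m|$. ∎

### 5.2 A calculus for rules

We reduce the construction of good rules to a computation with Gaussian variables. Choose a set $I$ with $\nu_+(I)\ne\nu_-(I)$. Give each vertex the data $\omega=(\chi,\xi,\zeta_1)$, where $\chi=\mathbf 1\{X'\in I\}$ and $\xi,\zeta_1$ are independent standard Gaussians made from its seed.

Take a probability space generated by $(\sigma,\omega)$ and an independent sequence of independent standard Gaussians. Let $S$ be any linear isometry from the centered part of its $L^2$ space into the closed span of that sequence, and set $S1=0$. The variables $Sg$ are then jointly Gaussian and independent of $(\sigma,\omega)$, with $\mathbb E[Sg\,Sg']=\operatorname{Cov}(g,g')$. Define
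$$Ng=\lambda\,\mathbb E[\sigma g]\,\sigma+Sg,\qquad \mathcal E(F)=\lambda\,\mathbb E[\sigma F]^2+2\,\mathbb E[F\,SF].$$
Both maps are continuous on $L^2$.

A *program* is a finite sequence $g_j=\phi_j(\omega,Ng_1,\dots,Ng_{j-1})$, where each $\phi_j$ is smooth and bounded with bounded derivatives. Let $\mathcal H$ be the $L^2$ closure of the program outputs. Concatenating programs shows that $\mathcal H$ is a linear space closed under $N$. It contains every square-integrable function of finitely many of its elements.

**Lemma 7.** *If $F\in\mathcal H$, $|F|\le1$ and $\mathbb EF=0$, then $\liminf_{d\to\infty}(-2\sqrt d\,\mathcal L^*)\ge\mathcal E(F)$.*

*Proof.* First let $F=\phi(\omega,Ng_1,\dots,Ng_r)$ be a program output with $|\phi|\le1$. Run the program on the rooted tree, replacing $Ng_j$ by
$$z_j(T)=d^{-1/2}\sum_{c\text{ child of the root}}\bar g_j(T_c).$$
Here $T_c$ is the subtree at $c$, and $\bar g_j=g_j-\mathbb Eg_j$.

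Given the root label, $z$ is a compound Poisson vector independent of $\omega$. Its jumps are $O(d^{-1/2})$, its means are $\lambda\sigma\,\mathbb E[\sigma g_j]$, and its covariances are $\operatorname{Cov}(g_i,g_j)+O(\theta)$. By induction and the central limit theorem, $(\sigma,\omega,z)$ converges in law to $(\sigma,\omega,(Ng_j)_j)$.

Under $\mathbb E_e$, deleting the edge leaves two trees $T,T'$. Their joint law has density $1+\theta\sigma\sigma'$ with respect to two independent copies. At the root of $T$, restoring the edge adds $d^{-1/2}\bar g_j(T')$ to $z_j(T)$, and symmetrically at the other end. A Taylor expansion shows that the two endpoint outputs have covariance
$$\theta\,\mathbb E[\sigma F]^2+\frac2{\sqrt d}\sum_j\mathbb E[\partial_j\phi]\operatorname{Cov}(g_j,F)+O(1/d).$$
By Gaussian integration by parts, the sum over $j$ tends to $\mathbb E[F\,SF]$.

Now use the rule $x=(F-\mathbb EF)/(1+|\mathbb EF|)$, with the mean computed on the tree. It pays no collapse penalty, and $2Q$ equals its edge covariance. So $-2\sqrt d\,\mathcal L$ tends to $\mathcal E(F)/(1+|\mathbb EF|)^2$. The general case follows by $L^2$ approximation and smooth truncation. ∎

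### 5.3 The Parisi diffusion

Let $p_\beta(h)$ be the version of $e(h)$ in which the maximum is replaced by $\beta^{-1}\log\sum_x e^{\beta(\cdot)}$. Then $e\le p_\beta\le e+\beta^{-1}\log2$. Parisi's formula (Talagrand, 2006) states that
$$p_\beta(h)=\min_\gamma\Big\{\Phi(0,h)-\frac12\int_0^1t\gamma(t)\,dt\Big\},$$
where $\gamma/\beta$ is the distribution function of a probability measure on $[0,1]$ and
$$\Phi_t+\tfrac12(\Phi_{xx}+\gamma\Phi_x^2)=0,\qquad\Phi(1,x)=\beta^{-1}\log(2\cosh\beta x).$$
The function $\Phi$ is even in $x$, with $|\Phi_x|<1$ and $\Phi_{xx}>0$. Its spatial derivatives are bounded and continuous.

For the minimizing $\gamma$, let $dH_t=\gamma\,\Phi_x(t,H_t)\,dt+dB_t$ with $H_0=h$. Put $M_t=\Phi_x(t,H_t)$ and $u_t=\Phi_{xx}(t,H_t)$. Itô's formula gives
$$dM_t=u_t\,dB_t,\qquad \tfrac{d}{dt}\mathbb Eu_t=-\gamma(t)\,\mathbb Eu_t^2 .$$

We use the following result.

> **Support theorem** (Lopatto, 2026a, Theorem 1.1 and Lemma 2.6; 2026b, Theorem 1.1 and Lemma 2.2). For $\beta>1$ and $h\ge0$, the minimizing measure has support $[t_0,t_1]$ with $t_1<1$. One has $t_0=0$ exactly when $h=0$. On the support, $\mathbb EM_t^2=t$ and $\mathbb Eu_t^2\le1$.

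For $t\ge t_1$ we have $\Phi_x(t,x)=\tanh\beta x$ and $u_t=\beta(1-M_t^2)$. Thus
$$\beta(1-t_1)=\mathbb Eu_{t_1}\le1.\tag{3}$$
If $t_0=t_1$, then $\mathbb Eu_{t_1}^2=\beta^2\,\mathbb E\operatorname{sech}^4\big(\beta(h+\sqrt{t_1}Z)\big)$ for a standard Gaussian $Z$. By (3) this is of order $\beta$, uniformly for bounded $h$, which is impossible for large $\beta$. We take $\beta$ large from now on. Then $t_0<t_1$, and differentiating $\mathbb EM_t^2=t$ gives
$$\mathbb Eu_t^2=1\quad\text{on }[t_0,t_1].\tag{4}$$

Put $\varphi=\Phi_x(t_0,\cdot)$ and $\mu=\Phi_x(0,h)$. The convex function $p_\beta$ is touched from above at $h$ by the Parisi functional with $\gamma$ held fixed, so $p_\beta'(h)=\mu$.

For $h>0$, let $\alpha_j$ be the orthonormal Hermite coefficients of $z\mapsto\varphi(h+\sqrt{t_0}z)$. Since $\gamma=0$ before $t_0$, we have
$$\alpha_0=\mu,\qquad\sum_j\alpha_j^2=t_0,\qquad\sum_jj\alpha_j^2=t_0\,\mathbb Eu_{t_0}^2=t_0.\tag{5}$$

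We also need a bound on $p_\beta$. Itô's formula gives
$$\mathbb E\Phi(1,H_1)=\Phi(0,h)+\tfrac12\int_0^1\gamma\,\mathbb EM_t^2\,dt,\qquad \mathbb E[H_1M_1]=h\mu+\int_0^1(\gamma\,\mathbb EM_t^2+\mathbb Eu_t)\,dt .$$
Since $\Phi(1,x)\le x\Phi_x(1,x)+\beta^{-1}\log2$, these imply
$$p_\beta(h)\le h\mu+\int_0^1\mathbb Eu_t\,dt+\frac12\int_0^1\gamma(t)(\mathbb EM_t^2-t)\,dt+\frac{\log2}\beta .$$
The last integrand vanishes before $t_1$. By (3), the interval $[t_1,1]$ contributes at most $1/\beta+1/(4\beta)$ to the two integral terms. Therefore
$$p_\beta(h)\le h\mu+\int_0^{t_1}\mathbb Eu_t\,dt+\frac2\beta.\tag{6}$$

### 5.4 Any informative features attain $V$

**Lemma 8.** *We have $\sup\{\mathcal E(F):F\in\mathcal H,\ |F|\le1,\ \mathbb EF=0\}\ge V(\lambda)$. If $\lambda\le1$, then $V(\lambda)=2e(0)$.*

*Proof.* Let $\mu$ maximize $2p_\beta(\lambda\mu)-\lambda\mu^2$ on $[0,1]$, and set $h=\lambda\mu$. Since $p_\beta'(0)=0$ and $p'_\beta<1$, we have $\mu=p_\beta'(h)$, in agreement with the notation above. Let $\mathcal H'\subset\mathcal H$ be generated by the programs that do not use $\zeta_1$. If $\mu=0$, take $g=0$ and go to Step 3.

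*Step 1: the features supply enough signal.* Let $\psi(s)=\mathbb E\,\mathbb E[\sigma\mid\sqrt s\,\sigma+Z]^2$. This function is strictly concave with $\psi(0)=0$ and $\psi'(0)=1$ (Deshpande et al., 2017). So $\psi(s)/s$ is strictly decreasing and less than $1$.

The estimator $\varphi(h\sigma+\sqrt{t_0}Z)$ has correlation $\mu$ with $\sigma$ and second moment $t_0$. By Cauchy–Schwarz, $r=\mu^2/t_0$ satisfies
$$0<r\le\psi(\lambda^2r).$$
This forces $\lambda>1$. Hence $\mu=0$ whenever $\lambda\le1$, and letting $\beta\to\infty$ proves the second claim.

Let $P$ be the orthogonal projection of $\sigma$ onto $\mathcal H'$, and let $\rho=\|P\|^2$. Then $\rho>0$, because $\chi$ is correlated with $\sigma$. The variable $NP$ is a Gaussian observation of $\sigma$ with signal-to-noise ratio $\lambda^2\rho$, and $\mathbb E[\sigma\mid NP]$ lies in $\mathcal H'$. So $\rho\ge\psi(\lambda^2\rho)$, which implies $\rho\ge r$.

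Both $1$ and $\xi$ lie in $\mathcal H'$ and are orthogonal to $\sigma$, so they are orthogonal to $P$. Thus
$$g_0=\frac\mu\rho P+\sqrt{t_0-\mu^2/\rho}\;\xi$$
is centered, with $\mathbb E[\sigma g_0]=\mu$ and $\mathbb Eg_0^2=t_0$. This is the only step that uses the features.

*Step 2: an approximate fixed point.* Set $g_{\ell+1}=\varphi(Ng_\ell)$. Since $\varphi$ is odd, (5) shows that every $g_\ell$ has the same three moments as $g_0$. The correlations $c_\ell=\mathbb E[g_\ell g_{\ell+1}]/t_0$ satisfy
$$t_0c_{\ell+1}=\sum_j\alpha_j^2c_\ell^{\,j}.$$
For $c\in[-1,1)$ and $j\ge2$ we have $1-c^j<j(1-c)$. Some $\alpha_j$ with $j\ge2$ is nonzero, because $\varphi$ is bounded and nonconstant. By (5), the recursion strictly increases every $c<1$, so $c_\ell\to1$.

Given $\delta>0$, we can therefore choose $g=g_\ell\in\mathcal H'$ with $\|\varphi(Ng)-g\|\le\delta$. Note that $\sigma Ng$ has the law of $H_{t_0}$.

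*Step 3: increments.* Divide $[t_0,t_1]$ into $J$ intervals of length $\Delta$, with endpoints $s_0<\dots<s_J$. Let $H^\Delta$ solve the equation for $H$ on this interval. It starts from $Ng$ and is driven by the piecewise linear path with increments $\sqrt\Delta\,\zeta_1,\dots,\sqrt\Delta\,\zeta_J$. The $\zeta_j$ are defined recursively by
$$w_j=\frac{\Phi_{xx}(s_{j-1},H^\Delta_{s_{j-1}})}{\|\Phi_{xx}(s_{j-1},H^\Delta_{s_{j-1}})\|_{L^2}},\qquad v_j=w_j\zeta_j,\qquad\zeta_{j+1}=Nv_j .$$

Let $\mathcal G$ be generated by $\sigma$, $\chi$, $\xi$ and $S\mathcal H'$. Every element of $\mathcal H'$ is $\mathcal G$-measurable. We claim that the $\zeta_j$ are independent standard Gaussians, independent of $\mathcal G$.

This is true of $\zeta_1$. Suppose it holds up to $j$. Then $v_1,\dots,v_j$ are orthonormal, and they are orthogonal to $L^2(\mathcal G)$, which contains $1$, $\sigma$ and $\mathcal H'$. So $\zeta_{j+1}=Sv_j$ is a standard Gaussian uncorrelated with $S\mathcal H'$ and with $\zeta_2,\dots,\zeta_j$. It is therefore independent of these variables and of $(\sigma,\omega)$, which proves the claim.

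Take $F=\Phi_x(t_1,H^\Delta_{t_1})\in\mathcal H$. It is bounded by $1$ and centered by symmetry. The drift is Lipschitz, so after coupling the increments to a Brownian motion, $H^\Delta$ converges uniformly in $L^2$ to the diffusion started at $Ng$. Write $M=\varphi(Ng)$. From $dM_t=u_t\,dB_t$, (4) and the evenness of $\Phi$, we obtain as $\Delta\to0$
$$F=M+\sqrt\Delta\sum_{j=1}^Jv_j+o_{L^2}(1),\qquad SF=SM+\sqrt\Delta\sum_{j=1}^J\zeta_{j+1}+o_{L^2}(1).$$

The variables $M$, $SM$ and $\sigma$ are $\mathcal G$-measurable. Also $\mathbb E[v_i\zeta_j]=\mathbf 1\{i=j\}\,\mathbb Ew_i$. Hence
$$\mathbb E[\sigma F]\to\mu,\qquad \mathbb E[F\,SF]\to\mathbb E[M\,SM]+\int_{t_0}^{t_1}\mathbb Eu_t\,dt .$$
By Step 2 and integration by parts, $\mathbb E[M\,SM]$ is within $\delta$ of
$$\mathbb E[\varphi(Ng)\,Sg]=t_0\,\mathbb Eu_{t_0}=\int_0^{t_0}\mathbb Eu_t\,dt .$$
Let $\delta\to0$ and apply (6). The supremum of $\mathcal E$ is at least
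$$\lambda\mu^2+2\int_0^{t_1}\mathbb Eu_t\,dt\ \ge\ 2p_\beta(\lambda\mu)-\lambda\mu^2-\frac4\beta\ \ge\ V(\lambda)-\frac4\beta .$$
Let $\beta\to\infty$. ∎

### 5.5 Proof of Theorem 5

By Lemmas 1, 7 and 8, trained networks satisfy $-2\sqrt d\,\mathcal L_n\gtrsim V(\lambda)-o_d(1)$. Exact minimizers do at least as well. Lemma 6 with $\lambda'=\lambda$ gives the matching upper bound.

For other $\lambda'$, the same lemma gives
$$(\lambda'-\lambda)m^2\lesssim V(\lambda')-V(\lambda)+o_d(1).$$
Letting $\lambda'$ approach $\lambda$ from each side, after $d\to\infty$, proves the bounds on $m^2$. Lemma 8 shows that $V$ is constant on $[0,1]$.

It remains to treat $\lambda>1$. Fix $\delta>0$. We claim that $p_\beta'(h)\ge(1-\delta)h$ for all small $h>0$, uniformly over large $\beta$. If not, there is a sequence of pairs $(\beta,h)$ with $h\to0$ and $\mu=p_\beta'(h)<(1-\delta)h$.

By (5), $\sum_{j\ge2}(j-1)\alpha_j^2=\mu^2$. Therefore
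$$\|\varphi(h+\sqrt{t_0}Z)-\alpha_1Z\|^2\le2\mu^2\to0 .$$
As $|\varphi|\le1$, this forces $\alpha_1\to0$, and hence $t_0\to0$.

By (3) and (4), $\int_t^1\gamma=\mathbb Eu_t\le1$ on the support. Since $\gamma$ is nondecreasing, $\gamma\le2$ on $[0,\frac12]$. On that interval, $v=\Phi_x$ is bounded by $1$ and solves $v_t+\frac12v_{xx}+(\gamma v)v_x=0$, with drift bounded by $2$. Interior parabolic estimates (Ladyzhenskaya et al., 1968) then show that $\varphi'$ is bounded and Hölder continuous, uniformly along the sequence.

Now $\mathbb E\varphi'(h+\sqrt{t_0}Z)^2=1$ and $\varphi'>0$ give $\varphi'(0)\to1$. Thus
$$\mu=\int_0^h\mathbb E\varphi'(s+\sqrt{t_0}Z)\,ds=(1+o(1))h,$$
a contradiction.

Integrating the claim and letting $\beta\to\infty$ gives $e(h)-e(0)\ge(1-\delta)h^2/2$ for small $h$. Choose $\delta<1-1/\lambda$ and take $\mu=h/\lambda$ in the definition of $V$. This yields $V(\lambda)>2e(0)=V(1)$, and convexity gives $V'(\lambda-)>0$. ∎

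## 6 Held-Out Modularity

The counterfeit works because the network sees the edges on which it is scored. Hiding scored edges is a known device in network cross-validation (Li et al., 2020) and link prediction (Zhu et al., 2024). Here it removes the barrier completely.

Hold out each edge independently with probability $\eta\in(0,1)$. Run the network on the remaining graph, and maximize the modularity of the held-out graph with no regularizer.

**Proposition 9.** *Let $\theta>0$, and let $d$, $q$, $k$ and the feature laws be arbitrary. Networks trained in this way satisfy $\mathrm{ov}_n\approx\sup_f\mathrm{ov}(f)$, where the supremum is over all rules on the tree of mean degree $(1-\eta)d$. For $q=2$ the supremum is $\frac12\big(\mathbb E|\mathbb E[\sigma_o\mid T,X]|\big)^2$, and the Bayes classifier on that tree attains it.*

*Proof.* In the local limit, the endpoints of a held-out edge have labels joined by $P_\theta$. Given those labels, their neighborhoods in the remaining graph are independent. So the held-out modularity of $f$ tends to
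$$\frac1q\sum_{a,b}P_\theta(a,b)\big\langle\mathbb E[f_o\mid y_o=a],\,\mathbb E[f_o\mid y_o=b]\big\rangle-\|\mathbb Ef_o\|^2=\theta\,\mathrm{ov}(f).$$
The convergence is uniform over $\mathcal N_R$, as in Lemma 1. The first claim follows from the density of networks.

For $q=2$, write $m_c=\mathbb E[\sigma_of_{o,c}]$ and $m_B=\mathbb E|\mathbb E[\sigma_o\mid T,X]|$. Then $\mathrm{ov}(f)=\sum_cm_c^2$, with $\sum_cm_c=0$ and $\sum_c|m_c|\le m_B$. The positive terms and the negative terms each have total size at most $m_B/2$, so $\mathrm{ov}(f)\le m_B^2/2$. The Bayes classifier gives equality. ∎

## 7 Conclusion

We have determined what the DMoN objective learns from node features in the sparse two-community block model. Below the detectability limit, a sufficiently expressive network discards them, even if they are the labels. Above it, at large degree and with two clusters, the features only serve to reach the partition that modularity would have chosen without them. Holding out the scored edges restores their full value.

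Several questions remain open. For $q>2$, our threshold $\theta_*$ lies below the Kesten–Stigum threshold, and we do not claim that it is sharp. We have not treated degree correction. Nor have we bounded the depth at which the barrier appears, or analyzed gradient descent. These last two would show how far practical networks can be scaled before a lower loss means worse clusters.
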